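\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bI{{\bf I}}
\def\bb{{\bf b}}
\def\be{{\bf e}}
\def\bs{{\bf s}}
\def\bt{{\bf t}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}
\def\diff{\mathrm{d}}
\def\var{\mathrm{var}}
\def\TV{\mathrm{TV}}
\newcommand{\ee}{{\rm e}}
\numberwithin{equation}{section}

\begin{document}

\title{The Query Complexity of Sampling Gaussian Mixtures from Exact Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow ODE samplers are usually analyzed for targets that are mixtures of Gaussians with a common covariance and with means in a known convex set. We study how many evaluations of the unnormalized density and its derivatives are needed to sample such a target. These densities are real analytic, so the usual lower bounds, which alter a density on a hidden region, do not apply. We prove that the problem is nevertheless exponentially hard, even when the oracle is exact. For every compact convex set of means, the query complexity lies between $\sqrt M$ and $M$, up to factors polynomial in the dimension $d$ and in $\log M$, where $\log M$ is the cutoff rate of the associated Gaussian channel. Both ends are attained. For unit covariance and a ball of radius $R$, we determine the exponent to within a factor $9/10$ for every value of $R^2/d$. We determine it exactly when $R^2\ll d$, when $R^2\gg d$, and at infinitely many ratios in between. For mixtures of $k$ components, the complexity is of order $k$. The bounds extend to the normalizing constant and to the velocity field of the probability-flow ODE. The upper bounds for convex sets are attained by an annealing scheme with only two levels.
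\end{abstract}

\section{Introduction}

Drawing samples from a density $\rho\propto\ee^{-V}$ on $\bR^d$, given evaluations of $V$ and $\nabla V$, is a basic task in Bayesian statistics and statistical physics. When $\rho$ is multimodal, local Markov chains mix slowly. Two common remedies are annealing \citep{marinari,neal} and transport along a probability-flow ODE \citep{albergo,ding}. \citet{huang} combines the two, using annealed Langevin particles to estimate the velocity field of the flow.

Much of the theory of flow-based samplers, including that of \citet{huang}, assumes that $\rho$ is the convolution of $N(0,\sigma^2\bI_d)$ with a distribution on a ball of radius $R$ \citep{ding,grenioux,duan}. The resulting bounds either grow exponentially in $R^2/\sigma^2$ or leave this dependence unspecified. This raises two questions. Is the exponential cost a defect of the algorithms, or a property of the class? And how much can annealing gain over direct Monte Carlo?

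The first question is delicate because the class is rigid. Its members are real analytic, so each component leaves a trace at every point, and exact evaluations can exploit this. For example, $2k$ queries identify any mixture of $k$ components, however far apart they are. If all means lie on a known sphere, a single query gives the normalizing constant and the mean, however many components there are.

We show that a component can still be hidden. We cover it with a light random background of other components. Their weights can be adjusted so as to reproduce its trace exactly at all queried points, and the adjustment is too small to detect. We then show that a simple annealing scheme nearly attains the resulting lower bound. Taking $\sigma=1$, the main results are the following.
\begin{itemize}
\item For every compact convex set $\cK$ of means, the query complexity is between $\sqrt{M}$ and $M$, up to factors polynomial in $d$ and $\log M$. Here $M=M(\cK)$ is an effective number of distinguishable components (Theorem~\ref{thm:convex}).
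\item For the ball, we obtain an explicit exponent $dF(R^2/d)$ that is optimal to within a factor $9/10$. It is exactly optimal at infinitely many ratios $R^2/d$ and in both limits, where it becomes $R^2/8$ and $\frac d2\log(R^2/d)$ (Theorem~\ref{thm:ball}).
\item Mixtures of $k$ components have query complexity $\Theta(k)$ in every dimension (Theorem~\ref{thm:k}).
\item The bounds for convex sets also govern the velocity field at each time $t$, with $\cK$ shrunk by an explicit factor (Proposition~\ref{prop:velocity}).
\end{itemize}

\paragraph{Related work.}
Gaussian convolutions of compactly supported measures satisfy dimension-free functional inequalities with constants exponential in $R^2$ \citep{bardet,ccn,helei}. Importance sampling from $N(0,\bI_d)$ costs about $\ee^{R^2/2}$ already for the target $N(\by,\bI_d)$ with $\|\by\|=R$ \citep{chatterjee}. Polynomial bounds are known in two special cases. \citet{ge} treat $k$ components at a cost polynomial in $k$, and \citet{guo} treat means of equal norm. Our results show that the dependence on $k$ cannot be removed, and that equal norms cannot be relaxed to bounded norms.

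The closest lower bounds are those of \citet{ge} and \citet{hezhang}. Both modify a potential locally, so their hard targets lie outside our class. Lower bounds for exact Gaussian targets use matrix--vector queries and are at most linear in $d$ \citep{chewi}. \citet{xun} prove polynomial lower bounds for approximate scores at all noise levels. We know of no earlier superpolynomial query lower bound for exact Gaussian mixtures.

Several of our tools are classical. The quantities $M_m$ below, and the shell distribution used for the ball, come from the random coding argument of \citet{gallager}. The interpolation step was suggested by pointwise inequalities for exponential sums \citep{borwein}. The Markov chain uses the artificial atom of \citet{brockwell}. Its analysis follows the decomposition and overlap arguments of \citet{madras}, \citet{ge}, \citet{koehler} and \citet{lee}.

Section~\ref{sec:setting} defines the problem and gives the lower bound construction. Section~\ref{sec:algorithm} describes the sampler. Section~\ref{sec:complexity} compares the two bounds, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

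\section{Sampling via Exact Oracles}\label{sec:setting}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:velocity} relates it to the flow ODE. Section~\ref{sec:hide} explains how a component is hidden. Throughout, $c$ and $C$ denote positive universal constants, and $\varphi_\by$ is the density of $N(\by,\bI_d)$.

\subsection{Target Class and Query Model}\label{sec:model}

\begin{assump}\label{assum}
For a known compact convex set $\cK\subset\bR^d$ of diameter $D$, an unknown probability measure $p$ on $\cK$, and an unknown $Z>0$,
\[
\ee^{-V(\bx)}=Z\rho(\bx),\qquad \rho(\bx)=\int\varphi_\by(\bx)\,p(\diff\by).
\]
\end{assump}

A known component variance $\sigma^2$ is handled by replacing $\cK$ with $\cK/\sigma$. The choice $\cK=B(0,R)$ is Assumption~2 of \citet{huang}.

A \emph{query of order $r$} at $\bx$ returns the exact values of $V(\bx)$ and of all its partial derivatives of order at most $r$. Algorithms may be adaptive and randomized, and computation between queries is free. We consider three tasks.
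\begin{itemize}
\item[(S)] Output a point whose law is within total variation distance $1/4$ of $\rho$.
\item[(Z)] Output $\hat Z$ such that $Z/5\le\hat Z\le5Z$ with probability at least $2/3$.
\item[(M)] Output a point within distance $1$ of the mean of $\rho$ with probability at least $2/3$.
\end{itemize}
For a given task, $Q(\cK)$ is the least integer $Q\ge1$ such that some algorithm solves it with at most $Q$ queries for all targets in Assumption~\ref{assum}. Queries have order $r=1$ unless stated otherwise.

\paragraph{The role of convexity.}
Suppose that $p$ is supported on the sphere $\|\by\|=R$. Then $Z=(2\pi)^{d/2}\ee^{R^2/2-V(0)}$, and the mean of $\rho$ is $-\nabla V(0)$. Thus a large number of separated modes does not by itself make the problem hard. Our lower bound places additional components between the modes.

\subsection{Velocity Field of the Probability Flow ODE}\label{sec:velocity}

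For the interpolant $\bx_t=\alpha(t)\bz+\beta(t)\bx_1$, with independent $\bz\sim N(0,\bI_d)$ and $\bx_1\sim\rho$, the velocity field is
\[
\bv(t,\bx)=\frac{\dot\alpha}{\alpha}\,\bx+\Bigl(\dot\beta-\frac{\dot\alpha}{\alpha}\beta\Bigr)\bE[\bx_1\mid\bx_t=\bx].
\]
Only the conditional expectation depends on the target.

\begin{proposition}\label{prop:velocity}
Fix $\bx$ and $t$ with $\alpha(t)>0$, and let $\kappa_t=\alpha(t)/\sqrt{\alpha(t)^2+\beta(t)^2}$. Under Assumption~\ref{assum}, estimating $\bE[\bx_1\mid\bx_t=\bx]$ to within $\kappa_t$ with probability at least $2/3$ has the same query complexity as task {\rm(M)} for the set $\kappa_t\cK$.
\end{proposition}

The proof is in Appendix~\ref{app:velocity}. For the F\"ollmer interpolant, $\kappa_t=\sqrt{1-t^2}$.

\subsection{Hiding a Component}\label{sec:hide}

Fix points $\by_1,\dots,\by_N$ and an integer $m\ge2$, and write $u_a=\varphi_{\by_a}^{1/m}$. For a subset $J\subset\{1,\dots,N\}$ of size $m$, completing the square gives
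\begin{equation}\label{eq:product}
u_J:=\prod_{a\in J}u_a=\ee^{-\Delta_J/2}\varphi_{\bar\by_J},
\end{equation}
where
\[
\bar\by_J=\frac1m\sum_{a\in J}\by_a,\qquad
\Delta_J=\frac1m\sum_{a\in J}\|\by_a-\bar\by_J\|^2.
\]
A positive combination of the monomials $u_J$ and $u_a^m$ is therefore an unnormalized Gaussian mixture. The pure power $u_a^m$ has mass one, while $u_J$ has very little mass when its points are spread out. We plant one pure power among all the $u_J$, which receive random coefficients. The planted term then carries almost all the mass, but it is only one coefficient of a large random polynomial.

\begin{proposition}\label{prop:code}
Let $\by_1,\dots,\by_N$ lie in an affine subspace of dimension $d_0$. Put $L=\sqrt{2\log(200N^m)}$, and suppose that
\begin{equation}\label{eq:W}
W:=\sum_{|J|=m}\ee^{-\Delta_J/2}\le\frac1{200L}.
\end{equation}
If an algorithm solves {\rm(S)} or {\rm(Z)} with $Q\ge1$ queries of order $r$ for all mixtures with means among the $\by_a$ and the $\bar\by_J$, then
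\[
Q>\frac{N}{220\,m^2\binom{d_0+r}{r}}.
\]
The same holds for {\rm(M)} if the points have diameter at most $D$ and $W\le1/(200L(1+D))$.
\end{proposition}

The proof is in Appendix~\ref{app:code}. The planted targets used there are within total variation distance $0.01$ of a single Gaussian.

\paragraph{Random points.}
To apply the proposition, we draw the points independently from a distribution $q$ on $\cK$. Define $M_m=M_m(\cK)\ge1$ by
\begin{equation}\label{eq:Mm}
M_m^{-m}=\min_q\int\Bigl(\int\varphi_\by(\bx)^{1/m}\,q(\diff\by)\Bigr)^m\diff\bx .
\end{equation}
By \eqref{eq:product}, the integral is the expectation of $\ee^{-\Delta_J/2}$ for $m$ independent points. The minimum is attained by weak compactness.

\begin{proposition}\label{prop:random}
For every $m\ge2$ and queries of order $r$, tasks {\rm(S)} and {\rm(Z)} satisfy
\[
Q(\cK)\ge\frac{c\,M_m}{m^2\binom{d+r}{r}\log(2M_m)}.
\]
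Task {\rm(M)} satisfies the same bound divided by $\sqrt{1+D}$.
\end{proposition}

The proof is in Appendix~\ref{app:random}. Derivatives of any fixed order change this bound only by a factor polynomial in $d$.

\section{Two-Level Annealed Sampling}\label{sec:algorithm}

Let $\pi_0$ be a positive reference density that we can evaluate and sample. Suppose that we know $\delta>0$ with
\begin{equation}\label{eq:overlap}
\int\min(\varphi_\by,\pi_0)\,\diff\bx\ge\delta\qquad\text{for all }\by\in\cK.
\end{equation}
The sampler moves directly between $\pi_0$ and $\rho$, with no intermediate distributions. It has two parts.

\paragraph{The Markov chain (Algorithm~\ref{alg1}).}
Since $\pi_0$ can be sampled afresh, we represent its level by a single state $\star$ of weight $\zeta>0$. The chain on $\bR^d\cup\{\star\}$ is reversible with respect to
\[
\Pi_\zeta=\frac{\ee^{-V(\bx)}\diff\bx+\zeta\,\mathrm{Dirac}_\star}{Z+\zeta}.
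\]
Each step needs at most one new value of $V$.

\begin{algorithm}[H]
\caption{One step of the two-level chain with weight $\zeta$}\label{alg1}
\begin{algorithmic}[1]
\State Choose \emph{hold}, \emph{walk} or \emph{jump} with probabilities $1/2$, $1/4$, $1/4$.
\State \emph{Walk:} from $\bx\in\bR^d$, propose $\bx'\sim N(\bx,\bI_d/d)$ and accept with probability $\min(1,\ee^{V(\bx)-V(\bx')})$. At $\star$, hold.
\State \emph{Jump from $\star$:} propose $\bx\sim\pi_0$ and accept with probability $\min\bigl(1,\ee^{-V(\bx)}/(\zeta\pi_0(\bx))\bigr)$.
\State \emph{Jump from $\bx$:} move to $\star$ with probability $\min\bigl(1,\zeta\pi_0(\bx)\ee^{V(\bx)}\bigr)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Calibration and output (Algorithm~\ref{alg2}).}
The chain mixes in about $d/\delta$ steps whenever $\zeta\ge Z/4$. We start from an overestimate of $Z$ and halve it until the two levels are balanced. A \emph{run} means $T$ steps of Algorithm~\ref{alg1} started at $\star$, and different runs are independent.

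\begin{algorithm}[H]
\caption{Sampling and estimating $Z$}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input:} reference $\pi_0$, overlap $\delta$, accuracy $\epsilon\in(0,1/2]$.
\State Set $n=\lceil\frac2\delta\log\frac4\epsilon\rceil$, $G=\lceil\log_2\frac{8n}{\delta\epsilon}\rceil+2$, $B=\lceil C\log\frac G\epsilon\rceil$, $T=\lceil\frac{Cd}\delta\log\frac2\epsilon\rceil$.
\State Draw $\bx^{(1)},\dots,\bx^{(n)}\sim\pi_0$ and set $\zeta_0=\frac2\delta\max_i\ee^{-V(\bx^{(i)})}/\pi_0(\bx^{(i)})$.
\For{$j=0,\dots,G-1$}
\State Make $B$ runs with $\zeta=2^{-j}\zeta_0$. Leave the loop if at most half end at $\star$.
\EndFor
\State Make $B$ further runs with the current $\zeta$.
\State \textbf{Output:} $\hat Z=\zeta$, and the first of these endpoints that lies in $\bR^d$ (or $0$ if there is none).
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{assum} and \eqref{eq:overlap}, Algorithm~\ref{alg2} makes at most
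\[
\frac{Cd}{\delta}\log^3\frac2{\delta\epsilon}
\]
queries of order zero. The law of its output is within total variation distance $\epsilon$ of $\rho$, and $Z/4\le\hat Z\le2Z$ with probability at least $1-\epsilon$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The bound explains the gain over direct Monte Carlo. An importance sample must land in the bulk of a component. Here a draw from $\pi_0$ only has to reach the region where the component and the reference are comparable, and local moves complete the passage.

\section{Complexity Analysis}\label{sec:complexity}

\paragraph{General convex sets.}
Define
\begin{equation}\label{eq:M}
M(\cK)=M_2(\cK)^2=\Bigl(\min_q\iint\ee^{-\|\by-\by'\|^2/8}\,q(\diff\by)\,q(\diff\by')\Bigr)^{-1}.
\end{equation}
In coding theory, $\log M$ is the cutoff rate of the Gaussian channel with inputs in $\cK$.

\begin{theorem}\label{thm:convex}
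For every compact convex $\cK\subset\bR^d$, tasks {\rm(S)} and {\rm(Z)} satisfy
\[
\frac{c\sqrt M}{d\log(2M)}\le Q(\cK)\le Cd\,M\log^4(2M).
\]
They also satisfy $Q(\cK)\ge c_dM/\log^{d/2}(2M)$, where $c_d>0$ depends only on $d$. For task {\rm(M)}, the displayed bounds hold up to factors polynomial in $d$ and $1+D$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. The upper end is thus attained in fixed dimension. The next result shows that the lower end is attained by balls in high dimension.

\paragraph{The ball.}
Let $\cK=B(0,R)$ and $\theta=R^2/d$. Define $h>0$, $F$ and $m_*$ by
\begin{equation}\label{eq:F}
\theta=\ee^h-1+h,\qquad
F(\theta)=\frac12\log\frac{\theta}{1+h-\ee^{-h}},\qquad
m_*=1+\frac h{1-\ee^{-h}}>2.
\end{equation}
For $0<\lambda<1$ and $\tau\ge1$, put $v=1+\lambda(\tau-1)$ and
\begin{equation}\label{eq:f}
f(\lambda,\tau)=\frac{\lambda(1-\lambda)\theta}{2v}+\frac12\log v-\frac\lambda2\log\tau,
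\qquad f(\lambda)=\min_{\tau\ge1}f(\lambda,\tau).
\end{equation}
Finally, let $F_-(\theta)$ be the larger value of $f(1/m)$ over $m\in\{\lfloor m_*\rfloor,\lfloor m_*\rfloor+1\}$.

\begin{theorem}\label{thm:ball}
Suppose that $d\to\infty$ and $R^2/\log d\to\infty$. For each of the three tasks,
\[
(1-o(1))\,dF_-(\theta)\le\log Q(B(0,R))\le(1+o(1))\,dF(\theta).
\]
The upper bound is obtained from Algorithm~\ref{alg2} with $\pi_0=N(0,\ee^h\bI_d)$. The two exponents compare as follows.
\begin{itemize}
\item[{\rm(i)}] $F_-\ge\frac9{10}F$ for every $\theta>0$, and $F_-=F$ whenever $m_*$ is an integer.
\item[{\rm(ii)}] $F_-/F\to1$ as $\theta\to0$ and as $\theta\to\infty$. Hence $\log Q\sim R^2/8$ if $R^2=o(d)$, and $\log Q\sim\frac d2\log(R^2/d)$ if $d=o(R^2)$.
\end{itemize}
Moreover, for all $d\ge\max(2,R^4)$,
\[
d^{-C}\ee^{R^2/8}\le Q(B(0,R))\le d^C\ee^{R^2/8}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ball}. In high dimension, annealing therefore reduces the worst-case cost $\ee^{R^2/2}$ of direct importance sampling to its fourth root, and no algorithm achieves a smaller exponent.

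The theorem also quantifies the constant in any $\mathcal O(1/n)$ bound for the velocity field, such as Proposition~3 of \citet{huang}. Fix $t<1$ and $\bx$ for the F\"ollmer interpolant, and let $\log d\ll R^2\ll d$. Suppose that, for every $n$ and every target in the class, an estimator of $\bE[\bx_1\mid\bx_t=\bx]$ using $n$ queries has mean squared error at most $A/n$. Then Markov's inequality, Proposition~\ref{prop:velocity} and Theorem~\ref{thm:ball} give
\[
\log A\ge(1-o(1))\,(1-t^2)R^2/8 .
\]

\paragraph{Finite mixtures.}
We can also restrict the number of components instead of their locations.

\begin{theorem}\label{thm:k}
In every dimension, tasks {\rm(S)} and {\rm(Z)} for mixtures of at most $k$ unit-covariance Gaussians have query complexity between $k/3520$ and $2k$. For every $\eta>0$ and all large $k$, at least $k^{1-\eta}$ queries are needed even in a dimension $d=\mathcal O(\log k)$, with means in a known ball of radius $\mathcal O_\eta(\log k)$.
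\end{theorem}

The upper bound is Prony's method. The proof is in Appendix~\ref{app:k}.

\section{Conclusion}\label{sec:conclusion}

Exact evaluations do not remove the exponential cost of sampling a Gaussian convolution. Proposition~\ref{prop:code} hides a component without leaving the class, and Proposition~\ref{prop:upper} gives a sampler whose cost is essentially the inverse overlap with the reference. Together they determine the complexity up to a square for every convex set of means, and much more precisely for balls.

Two questions remain open. First, we have not closed the gap between $F_-$ and $F$ when $m_*$ is not an integer. The proof shows that $F=\max_\lambda f(\lambda)$, but our construction reaches only the values $\lambda=1/m$, because $m$ is the degree of a polynomial. Second, the upper bound of Theorem~\ref{thm:convex} counts queries only, and its reference distribution solves the minimization in \eqref{eq:M}. For balls the reference is an explicit Gaussian, and it would be useful to have equally simple choices for other sets.

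\appendix

\section{Proof of Proposition~\ref{prop:velocity}}\label{app:velocity}

\begin{proof}
The conditional density of $\bx_1$ given $\bx_t=\bx$ has potential
\[
V(\bx_1)+\frac{\|\bx-\beta\bx_1\|^2}{2\alpha^2}.
\]
A query to this potential is equivalent to a query to $V$. By Gaussian conjugacy, the conditional law is a mixture of
\[
N\Bigl(\kappa_t^2\by+\frac{\beta\bx}{\alpha^2+\beta^2},\ \kappa_t^2\bI_d\Bigr),
\]
with mixing measure proportional to $\exp\{-\|\bx-\beta\by\|^2/(2\alpha^2+2\beta^2)\}\,p(\diff\by)$. This weight is known, positive and continuous on the compact set $\cK$. Multiplication by it is therefore a bijection of the finite nonzero measures on $\cK$. After subtracting $\beta\bx/(\alpha^2+\beta^2)$ and dividing by $\kappa_t$, the conditional laws range over exactly the class of Assumption~\ref{assum} for $\kappa_t\cK$. Accuracy $\kappa_t$ becomes accuracy $1$.
\end{proof}

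\section{Proof of Proposition~\ref{prop:code}}\label{app:code}

\begin{proof}
Put $\Lambda=\binom{d_0+r}r$, and suppose that $1\le Q\le N/(220m^2\Lambda)$. The \emph{jet} of a function at a point is the list of its derivatives of orders $0,\dots,r$ there.

\paragraph{Step 1: Random targets.}
Let $\xi=(\xi_J)_{|J|=m}$ have independent standard normal entries, and set
\[
\tilde\rho_0=\sum_{|J|=m}(L+\xi_J)u_J,\qquad
\tilde\rho_a=\tilde\rho_0+u_a^m\quad(1\le a\le N).
\]
The event $\mathcal G=\{\max_J|\xi_J|<L\}$ has probability at least $1-2N^m\ee^{-L^2/2}=0.99$. On $\mathcal G$, all these functions are admissible unnormalized targets by \eqref{eq:product}, and
\begin{equation}\label{eq:mass}
\int\tilde\rho_0\le2LW\le0.01,\qquad\int\tilde\rho_a=1+\int\tilde\rho_0 .
\end{equation}
We answer each query with the jet of $\tilde\rho_a$, which determines the jet of $V=-\log\tilde\rho_a$ on $\mathcal G$. The algorithm is stopped with an arbitrary output if it receives inadmissible answers or tries to exceed $Q$ queries. For $0\le a\le N$, let $\bP_a$ be the joint law of its random seed and its answers under $\tilde\rho_a$. We do not condition on $\mathcal G$.

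\paragraph{Step 2: Interpolation on disjoint supports.}
Let $S\subset\bR^N$ be a subspace. We claim that, for all but at most $11m^2\dim S$ indices $a$, there are vectors $\bw^1,\dots,\bw^m\in\bR^N$ with pairwise disjoint supports such that
\begin{equation}\label{eq:interp}
\|\bw^j\|^2\le\frac1{10},\qquad\langle\bw^j,\bs\rangle=s_a\quad\text{for all }\bs\in S.
\end{equation}

For $I\subset\{1,\dots,N\}$, let $P_I$ be the orthogonal projection of $\bR^I$ onto the restriction of $S$ to $I$. Its trace is at most $\dim S$. Assign the indices independently and uniformly to $m$ classes $I_1,\dots,I_m$, and put
\[
\ell_{aj}=(P_{I_j\cup\{a\}})_{aa}\ge0.
\]
This number does not depend on the class of $a$. Hence
\[
\bE\sum_a\ell_{aj}=m\,\bE\sum_{a\in I_j}\ell_{aj}=m\,\bE\,\mathrm{tr}\,P_{I_j}\le m\dim S.
\]
Fix an assignment with $\sum_{a,j}\ell_{aj}\le m^2\dim S$. All but at most $11m^2\dim S$ indices $a$ then satisfy $\max_j\ell_{aj}\le1/11$. For such an $a$, let $\be_a$ be the $a$-th coordinate vector and set
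\[
\bw^j=\frac{P_{I_j\cup\{a\}}\be_a-\ell_{aj}\be_a}{1-\ell_{aj}},
\]
extended by zero to $\bR^N$. This vector is supported on $I_j\setminus\{a\}$. It satisfies $\langle\bw^j,\bs\rangle=s_a$ on $S$, and $\|\bw^j\|^2=\ell_{aj}/(1-\ell_{aj})\le1/10$. This proves the claim.

\paragraph{Step 3: Reproducing the planted component.}
Fix any list of at most $Q$ query points. Call $a$ \emph{hidden} for this list if there is a vector $\bb=(b_J)$ with $\|\bb\|\le1/10$ such that $\sum_Jb_Ju_J$ and $u_a^m$ have the same jet at every point of the list.

Let $S$ be spanned by the vectors $(\partial^\gamma u_i(\bx))_{i\le N}$, for $|\gamma|\le r$ and $\bx$ in the list. For fixed $\bx$, the derivative $\partial^\gamma u_i(\bx)$ is $u_i(\bx)$ times a polynomial in $\by_i$ of degree at most $r$, and the polynomial does not depend on $i$. On an affine subspace of dimension $d_0$, these polynomials form a space of dimension $\Lambda$. Thus $\dim S\le\Lambda Q$.

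If \eqref{eq:interp} holds for $a$, each function $\sum_iw_i^ju_i$ has the same jets as $u_a$ on the list. By the product rule,
\[
\prod_{j=1}^m\Bigl(\sum_iw_i^ju_i\Bigr)
\]
has the same jets as $u_a^m$. The supports are disjoint, so the terms in the expansion of this product are multiples of distinct monomials $u_J$. Its coefficient vector therefore satisfies $\|\bb\|^2=\prod_j\|\bw^j\|^2\le10^{-2}$. Consequently, for every list, at most $11m^2\Lambda Q\le N/20$ indices are not hidden.

\paragraph{Step 4: Adaptive queries.}
Fix the random seed and an index $a\ge1$. Modify the algorithm so that it aborts just before making a query for which $a$ would cease to be hidden. This decision depends only on earlier answers.

Given the first $i$ query points of the modified algorithm, let $A_i$ be the linear map that sends $\xi$ to the jets of $\sum_J\xi_Ju_J$ at those points. Let $\bt_i$ be the jets of $u_a^m$ there, and let $H_i=(\ker A_i)^\perp$. Let $\bb_i\in H_i$ be the solution of $A_i\bb=\bt_i$ of least norm, with $H_0=\{0\}$ and $\bb_0=0$. Then $\|\bb_i\|\le1/10$ and $H_{i-1}\subset H_i$. The projection of $\bb_i$ onto $H_{i-1}$ is $\bb_{i-1}$, because $\bb_i$ also solves the earlier system.

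Subtract the known function $L\sum_Ju_J$ from the answers. The first $i$ answers are then $A_i\xi$ under $\tilde\rho_0$, and $A_i(\xi+\bb_i)$ under $\tilde\rho_a$. In either case, by induction on $i$, the component of $\xi$ orthogonal to $H_{i-1}$ is standard normal given the first $i-1$ answers. The new information in answer $i$ is therefore a Gaussian vector on $H_i\cap H_{i-1}^\perp$ with identity covariance. Its mean is $0$ under $\tilde\rho_0$ and $\bb_i-\bb_{i-1}$ under $\tilde\rho_a$.

These increments are orthogonal. By the chain rule, the Kullback--Leibler divergence between the two laws of the modified transcript is
\[
\frac12\,\bE_0\sum_i\|\bb_i-\bb_{i-1}\|^2\le\frac1{200}.
\]
By Pinsker's inequality, their total variation distance is at most $1/20$. The original and modified algorithms agree unless the latter aborts. Averaging over the seed gives
\[
\TV(\bP_0,\bP_a)\le\frac1{20}+\bP_0(a\text{ is not hidden for the final list}).
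\]
Here we used that an index hidden for a list is hidden for each initial part of it. Step 3 now yields
\begin{equation}\label{eq:tv}
\frac1N\sum_{a=1}^N\TV(\bP_0,\bP_a)\le\frac1{10}.
\end{equation}

\paragraph{Step 5: The three tasks.}
For each task we exhibit events $\mathcal B_a$, determined by the output, such that
\begin{equation}\label{eq:events}
\bP_a(\mathcal B_a)\ge0.66\quad(1\le a\le N),\qquad\frac1N\sum_{a=1}^N\bP_0(\mathcal B_a)\le0.35.
\end{equation}
This contradicts \eqref{eq:tv}. Note that $(m-1)/N<0.01$.

For (Z), take $\mathcal B_a=\{\hat Z>0.1\}$. By \eqref{eq:mass}, we have $\bP_a(\mathcal B_a)\ge0.99\cdot\frac23$ and $\bP_0(\mathcal B_a)\le0.01+\frac13$.

For (S), let $\Omega_a$ be the set of $\bx$ at which $\varphi_{\by_a}(\bx)$ is among the $m-1$ largest of the $N$ values, with ties broken by index. If $\bx\notin\Omega_a$, let $J$ consist of $a$ and those $m-1$ indices. Then $\varphi_{\by_a}(\bx)\le u_J(\bx)$, so
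\[
\int_{\Omega_a^c}\varphi_{\by_a}\le\sum_J\int u_J=W\le0.005 .
\]
On $\mathcal G$, the normalized target gives $\Omega_a$ probability at least $0.995/1.01>0.98$. Let $\mathcal B_a$ be the event that the output lies in $\Omega_a$. Then $\bP_a(\mathcal B_a)\ge0.99\,(0.98-0.25)>0.66$. Each point lies in exactly $m-1$ of the sets $\Omega_a$, which gives the second part of \eqref{eq:events}.

For (M), the stronger bound on $W$ places the mean of the planted target within $2LWD\le0.01$ of $\by_a$ on $\mathcal G$. Let $\mathcal B_a$ be the event that the output is within $1.01$ of $\by_a$. Then $\bP_a(\mathcal B_a)\ge0.99\cdot\frac23$. If $m$ of these events occurred together, some $J$ would have $\Delta_J\le1.01^2$, contradicting \eqref{eq:W}. This again gives \eqref{eq:events}.
\end{proof}

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

\begin{proof}
Let $L_0=\sqrt{2\log(200M_m^m)}$ and $N=\lfloor M_m(200L_0)^{-1/m}\rfloor$. Since $L_0^2\le Cm\log(2M_m)$, we have $(200L_0)^{1/m}\le C\log(2M_m)$. If $N=0$, the claim follows from $Q(\cK)\ge1$.

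Otherwise $N\ge cM_m/\log(2M_m)$. Draw $N$ independent points from a minimizer in \eqref{eq:Mm}. Since $N\le M_m$, we have $L\le L_0$, and
\[
\bE W=\binom NmM_m^{-m}\le\frac1{200L_0}\le\frac1{200L}.
\]
Some choice of points therefore satisfies \eqref{eq:W}. By convexity every $\bar\by_J$ lies in $\cK$, so Proposition~\ref{prop:code} applies with $d_0=d$. For task (M), replace $200L_0$ by $200L_0(1+D)$ in the definition of $N$, and use $(1+D)^{1/m}\le\sqrt{1+D}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Let $\psi(\bx,\bx')$ be the symmetric proposal density of the walk. For a density $\mu$, the Dirichlet form of the random walk Metropolis chain is
\[
\cE_\mu(g)=\frac12\iint\min\bigl(\mu(\bx),\mu(\bx')\bigr)\,\psi(\bx,\bx')\,\bigl(g(\bx)-g(\bx')\bigr)^2\,\diff\bx\,\diff\bx' .
\]
We use the following case of Theorem~1 of \citet{andrieu}. For a target $N(\by,\bI_d)$ and proposals $N(\bx,\bI_d/d)$, the spectral gap is at least a universal constant divided by $d$. That is,
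\begin{equation}\label{eq:rwm}
\var_{\varphi_\by}(g)\le Cd\,\cE_{\varphi_\by}(g)\qquad\text{for all }g\in L^2(\varphi_\by).
\end{equation}

\paragraph{Step 1: One component.}
Let $\bar g=\int g\varphi_\by$. By \eqref{eq:overlap} and the inequality $\bar g^2\le2g^2+2(g-\bar g)^2$,
\[
\delta\bar g^2\le2\int g^2\min(\varphi_\by,\pi_0)+2\var_{\varphi_\by}(g).
\]
Since $\int g^2\varphi_\by=\bar g^2+\var_{\varphi_\by}(g)$, inequality \eqref{eq:rwm} gives
\[
\int g^2\varphi_\by\le\frac{Cd}\delta\Bigl(\int g^2\min(\varphi_\by,\pi_0)+\cE_{\varphi_\by}(g)\Bigr).
\]

\paragraph{Step 2: Spectral gap of the two-level chain.}
Integrate the last inequality against $p$. The minimum is a concave function of its two arguments, so
\begin{equation}\label{eq:hardy}
\int g^2\rho\le\frac{Cd}\delta\Bigl(\int g^2\min(\rho,\pi_0)+\cE_\rho(g)\Bigr).
\end{equation}
The Dirichlet form of Algorithm~\ref{alg1} is
\[
\mathcal D(g)=\frac1{4(Z+\zeta)}\Bigl(Z\cE_\rho(g)+\int\bigl(g-g(\star)\bigr)^2\min(Z\rho,\zeta\pi_0)\Bigr).
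\]
If $\zeta\ge Z/4$, then $\min(Z\rho,\zeta\pi_0)\ge\frac Z4\min(\rho,\pi_0)$. Applying \eqref{eq:hardy} to $g-g(\star)$ gives
\[
\var_{\Pi_\zeta}(g)\le\frac Z{Z+\zeta}\int\bigl(g-g(\star)\bigr)^2\rho\le\frac{Cd}\delta\,\mathcal D(g).
\]
The chain is reversible and lazy, and its starting state has mass $\Pi_\zeta(\star)\ge1/5$. Hence, with a large enough constant in $T$, the endpoint of a run is within total variation distance $\epsilon/100$ of $\Pi_\zeta$ whenever $\zeta\ge Z/4$.

\paragraph{Step 3: The initial weight.}
Concavity also gives $\int\min(\rho,\pi_0)\ge\delta$. Thus the event $\{\rho/\pi_0\ge\delta/2\}$ has $\pi_0$-probability at least $\delta/2$, and $\zeta_0\ge Z$ except with probability $\ee^{-n\delta/2}\le\epsilon/4$. Bounding the maximum by the sum gives $\bE\zeta_0\le2nZ/\delta$. Therefore, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:zeta0}
Z\le\zeta_0\le\frac{8nZ}{\delta\epsilon}.
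\end{equation}

\paragraph{Step 4: Calibration and output.}
Assume \eqref{eq:zeta0}. Some weight $2^{-j}\zeta_0$ with $j<G$ lies in $(Z/4,Z/2]$. Consider the tests up to and including that weight. By Step 2 and Hoeffding's inequality, with probability at least $1-\epsilon/8$, every observed fraction of runs ending at $\star$ differs from $\zeta/(Z+\zeta)$ by less than $1/6$. On this event, the loop continues when $\zeta\ge2Z$ and stops when $\zeta\le Z/2$. It therefore ends with $Z/4<\zeta<2Z$.

For such a weight, $\Pi_\zeta(\bR^d)\ge1/3$, and $\Pi_\zeta$ conditioned on $\bR^d$ is $\rho$. The final $B$ runs all end at $\star$ with probability at most $\epsilon/8$. Otherwise the output has the law of one endpoint conditioned on $\bR^d$, which is within $6\epsilon/100$ of $\rho$. These errors sum to less than $\epsilon$. The number of queries is at most $n+(G+1)BT$, which gives the stated bound.
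\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
The first lower bound is Proposition~\ref{prop:random} with $m=2$ and $r=1$.

\paragraph{Step 1: The upper bound.}
Let $q$ attain the minimum in \eqref{eq:M}. Differentiating along $(1-s)q+s\,\mathrm{Dirac}_\by$ at $s=0$ gives
\[
\int\ee^{-\|\by-\by'\|^2/8}\,q(\diff\by')\ge\frac1M\qquad\text{for all }\by\in\cK.
\]
Points with $\|\by-\by'\|^2>8\log(2M)$ contribute at most $1/(2M)$ to this integral. With $\Phi$ the standard normal distribution function, the Gaussian tail bound gives
\begin{equation}\label{eq:mills}
\int\min(\varphi_\by,\varphi_{\by'})=2\Phi\Bigl(-\frac{\|\by-\by'\|}2\Bigr)\ge\frac{c\,\ee^{-\|\by-\by'\|^2/8}}{1+\|\by-\by'\|}.
\end{equation}
Take $\pi_0=\int\varphi_{\by'}\,q(\diff\by')$. By concavity of the minimum, \eqref{eq:overlap} holds with $\delta=c/(M\sqrt{\log(2M)})$. Proposition~\ref{prop:upper} with $\epsilon=1/4$ settles (S) and (Z).

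For (M), average $n'=\lceil5(d+D^2)\rceil$ independent outputs obtained with $\epsilon=1/(10n')$. The covariance of $\rho$ has trace at most $d+D^2$. Coupling with exact samples and Chebyshev's inequality bound the failure probability by $1/10+1/5<1/3$.

\paragraph{Step 2: Fixed dimension.}
Let $s=C\sqrt{\log(2M)}\ge1$, and take a maximal $s$-separated subset of $\cK$, of size $N_s$. Then $\cK$ can be partitioned into at most $N_s(3s)^d$ sets of diameter at most $2$. Restrict the double integral in \eqref{eq:M} to pairs in the same set and apply the Cauchy--Schwarz inequality. This gives $M\le\ee^{1/2}N_s(3s)^d$.

Choose $N=\min(N_s,\lceil M\rceil)$ of the separated points. With $m=2$ they satisfy $W\le N^2\ee^{-s^2/8}$, so \eqref{eq:W} holds when the constant in $s$ is large. Proposition~\ref{prop:code} gives
\[
Q(\cK)>\frac N{880(d+1)}\ge\frac{c_dM}{\log^{d/2}(2M)}.\qedhere
\]
\end{proof}

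\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\begin{proof}
Let $\nu_\tau$ be the density of $N(0,\tau\bI_d)$, and let $v=1+\lambda(\tau-1)$. Completing the square gives
\begin{equation}\label{eq:tilt}
\varphi_\by^\lambda\nu_\tau^{1-\lambda}=z(\by)\,\mu_\by,\qquad
\mu_\by=N\Bigl(\frac{\lambda\tau}v\by,\ \frac\tau v\bI_d\Bigr),
\end{equation}
where
\[
-\log z(\by)=\frac{\lambda(1-\lambda)\|\by\|^2}{2v}+\frac d2\log v-\frac{\lambda d}2\log\tau .
\]
In particular, $z(\by)=\ee^{-df(\lambda,\tau)}$ when $\|\by\|=R$. By H\"older's inequality, $f(\lambda,\tau)$ is concave in $\lambda$.

\paragraph{Step 1: The saddle point.}
Differentiation gives
\begin{align*}
2\,\partial_\tau f&=\frac{\lambda(1-\lambda)}{v^2\tau}\bigl[(\tau-1)v-\lambda\theta\tau\bigr],\\
2\,\partial_\lambda f&=\theta\,\frac{(1-\lambda)^2-\lambda^2\tau}{v^2}+\frac{\tau-1}v-\log\tau .
\end{align*}
The bracket is a convex quadratic in $\tau$ that is negative at $\tau=1$. So the minimum in \eqref{eq:f} is attained at the unique $\tau>1$ with
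\begin{equation}\label{eq:fixed}
(\tau-1)v=\lambda\theta\tau .
\end{equation}
Set $\tau_*=\ee^h$, $\lambda_*=1/m_*$ and $\Gamma=\tau_*-1+\tau_*h$. Using $\theta=\tau_*-1+h$, we find
\[
\lambda_*=\frac{\tau_*-1}\Gamma,\qquad1-\lambda_*=\frac{\tau_*h}\Gamma,\qquad
v_*=\frac{\tau_*\theta}\Gamma=\frac\theta{1+h-\ee^{-h}}.
\]
Substitution shows that both partial derivatives vanish at $(\lambda_*,\tau_*)$. It also shows that the first and third terms of \eqref{eq:f} cancel there. Hence
\[
F=\tfrac12\log v_*=f(\lambda_*,\tau_*)=f(\lambda_*)=\max_\lambda f(\lambda).
\]

\paragraph{Step 2: The overlap.}
We bound the overlap \eqref{eq:overlap} for $\pi_0=\nu_{\tau_*}$. By Pr\'ekopa's theorem, it is a log-concave function of $\by$. It is also rotation invariant, so it suffices to take $\|\by\|=R$.

Let $g=\log(\varphi_\by/\nu_{\tau_*})$, and take $\mu=\mu_\by$ at $(\lambda_*,\tau_*)$. Then $\bE_\mu g=-d\,\partial_\lambda f=0$. By Jensen's inequality,
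\[
\int\min(\varphi_\by,\nu_{\tau_*})=\ee^{-dF}\,\bE_\mu\min\bigl(\ee^{(1-\lambda_*)g},\ee^{-\lambda_*g}\bigr)\ge\exp\Bigl\{-dF-\sqrt{\var_\mu g}\Bigr\}.
\]
Since $\nabla g(\bx)=\by-(1-1/\tau_*)\bx$, the Gaussian Poincar\'e inequality gives
\[
\var_\mu g\le d\Bigl(\frac{\tau_*\theta}{v_*^3}+\frac{(\tau_*-1)^2}{v_*^2}\Bigr)\le d\,(8h+4h^2).
\]
The last step uses $1/v_*\le2h/\theta$, $\theta\ge\tau_*-1$ and $(\tau_*-1)^2\ge\tau_*h^2$. We may therefore take
\begin{equation}\label{eq:delta-ball}
\log(1/\delta)=dF+2\sqrt{dh(h+2)}.
\end{equation}

\paragraph{Step 3: A lower bound on $M_m$.}
Let $\lambda=1/m$, let $\tau$ solve \eqref{eq:fixed}, and let $\by\sim N(0,\theta\bI_d)$. The average of $\mu_\by$ is a centered Gaussian with variance
\[
\frac{\lambda^2\tau^2\theta}{v^2}+\frac\tau v=\tau
\]
in each coordinate. By \eqref{eq:tilt}, this means that $\bE[\varphi_\by^\lambda/z(\by)]=\nu_\tau^\lambda$.

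Let $q$ be the law of $\by$ conditioned on the shell $(d-1)\theta\le\|\by\|^2\le d\theta$. The shell lies in $B(0,R)$ and has probability at least $c/\sqrt d$. On it, $z(\by)\le\ee^{1/2-df(\lambda)}$, because $\lambda\theta/v<1$ by \eqref{eq:fixed}. Hence
\[
\int\varphi_\by^{1/m}\,q(\diff\by)\le C\sqrt d\,\ee^{-df(1/m)}\,\nu_\tau^{1/m}.
\]
Raising this to the power $m$ and integrating gives
\begin{equation}\label{eq:Mm-ball}
M_m\ge c\,d^{-1/2}\,\ee^{df(1/m)}.
\end{equation}

\paragraph{Step 4: Comparing the exponents.}
For fixed $\tau\ge1$, the quantity $df(\lambda,\tau)/(1-\lambda)$ is a R\'enyi divergence of order $\lambda$, so it is nondecreasing in $\lambda$. Next, put $\omega(\lambda)=\log(1+\lambda(\tau-1))$. In terms of its second divided difference,
\[
\frac{2f(\lambda,\tau)}{\lambda(1-\lambda)}=\frac\theta v-\omega[0,\lambda,1].
\]
This is nonincreasing in $\lambda$, because $v$ is nondecreasing and $\omega'''\ge0$. Both monotonicities survive minimization over $\tau$. With $m=\lfloor m_*\rfloor\ge2$, we have $1/(m+1)<\lambda_*\le1/m$, and so
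\begin{equation}\label{eq:ratio}
\frac{F_-}F\ge\max\Bigl\{\frac{1-1/m}{1-\lambda_*},\ \frac{m/(m+1)^2}{\lambda_*(1-\lambda_*)}\Bigr\}.
\end{equation}
The first entry is at least $1-m^{-2}$, which exceeds $9/10$ for $m\ge4$. For $\lambda_*\le1/2$, the first entry increases in $\lambda_*$ and the second decreases. For $m=2$, they meet at $\lambda_*=4/9$ with value $9/10$. For $m=3$, they meet at $\lambda_*=9/32$ with value $64/69>9/10$. If $m_*$ is an integer, the first entry equals one. Since $F_-\le F$ by Step 1, this proves (i).

As $\theta\to0$, we have $\lambda_*\to1/2$ and $F\sim\theta/8$. As $\theta\to\infty$, we have $m\to\infty$ and $F\sim\frac12\log\theta$. In both cases the first entry of \eqref{eq:ratio} tends to one, as required for (ii).

\paragraph{Step 5: Lower-order terms.}
The inequality $F\ge h/4$ is equivalent to
\[
\bigl(2\sinh(h/2)-h\bigr)\bigl(\ee^{h/2}-1\bigr)\ge0,
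\]
and so it holds. By \eqref{eq:F}, we also have $dh\ge c\min(R^2,d)$ and $m_*\le2+h$. Under the assumptions of the theorem, each of
\[
\log d,\qquad\log(1+R),\qquad\log(1+m_*),\qquad\sqrt{dh(h+2)}
\]
is therefore $o(dF)$. The lower bound follows from \eqref{eq:Mm-ball} and Proposition~\ref{prop:random}. The upper bound follows from \eqref{eq:delta-ball} and Proposition~\ref{prop:upper}, with the averaging of Appendix~\ref{app:convex} for task (M).

\paragraph{Step 6: The case $d\ge\max(2,R^4)$.}
By \eqref{eq:mills}, the reference $\pi_0=\varphi_0$ satisfies \eqref{eq:overlap} with $\delta=c\,\ee^{-R^2/8}/(1+R)$. This gives the upper bound. For the lower bound, put $s=(\tau-1)/(\tau+1)$. Then
\[
f(\tfrac12,\tau)=\frac{\theta(1-s)}8-\frac14\log(1-s^2)
\ge\frac\theta8-\frac{\theta s}8+\frac{s^2}4\ge\frac\theta8-\frac{\theta^2}{64}.
\]
Thus $df(1/2)\ge R^2/8-1/64$. Now apply \eqref{eq:Mm-ball} and Proposition~\ref{prop:random} with $m=2$.
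\end{proof}

\section{Proof of Theorem~\ref{thm:k}}\label{app:k}

\begin{proof}
We treat the two directions separately.

\paragraph{Step 1: Lower bounds.}
Let $N=\lceil k/2\rceil$, $m=2$ and $\by_a=as\,\be_1$, with $s$ large enough for \eqref{eq:W} to hold. The points and their midpoints occupy $2N-1\le k$ locations. Proposition~\ref{prop:code} with $d_0=r=1$ gives $Q>N/1760\ge k/3520$.

For the second assertion, fix an integer $n\ge2$ with $\log n/\log(2n)>1-\eta/2$, and let $d=\lfloor\log k/\log(2n)\rfloor$. Use the $N=n^d$ points of $s\{1,\dots,n\}^d$, where $s=C\sqrt{\log k}$. Then $W\le N^2\ee^{-s^2/8}$ satisfies \eqref{eq:W}. The points and their midpoints occupy at most $(2n)^d\le k$ locations, all of norm at most $sn\sqrt d=\mathcal O_\eta(\log k)$. For large $k$, Proposition~\ref{prop:code} gives
\[
Q>\frac{n^d}{880(d+1)}\ge k^{1-\eta}.
\]

\paragraph{Step 2: Upper bound.}
Write $U(\bx)=\ee^{-V(\bx)}/\varphi_0(\bx)=\sum_jc_j\ee^{\langle\bx,\by_j\rangle}$, with at most $k$ terms, distinct $\by_j$, and $c_j>0$. Draw $\bz\sim N(0,\bI_d)$. Almost surely, the numbers $z_j=\ee^{\langle\bz,\by_j\rangle}$ are distinct. Queries at $i\bz$, for $i=0,\dots,2k-1$, give
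\[
U(i\bz)=\sum_jc_jz_j^i,\qquad\nabla U(i\bz)=\sum_jc_jz_j^i\,\by_j .
\]
Vandermonde matrices with distinct nodes are invertible. Hence a measure on $\bR$ with at most $k$ atoms is determined by its moments of orders $0,\dots,2k-1$, and the first sequence determines the pairs $(c_j,z_j)$. The second sequence then determines the $\by_j$, again through a Vandermonde system. The target is now known exactly, so both tasks can be solved without further queries.
\end{proof}

\end{document}
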